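# Lipschitzian Stability without Continuous Selections for Complementarity Systems

Claude

*Autonomous unpublished manuscript*

We study canonically perturbed linear complementarity systems with additional free unknowns. Coderivative calculus characterizes the Lipschitz-like property of their solution maps and computes its exact bound. We show that this bound does not control single-valued continuous solutions. For arbitrarily large $m$ we construct systems in Euclidean spaces with $m$ complementarity conditions, whose data and exact Lipschitzian bounds stay below absolute constants, while every continuous local selection through the origin has calmness constant at least $\frac12 m^{1/5}$. In the Hilbert space $\ell^2$ the construction gives a globally Lipschitz continuous solution map that has no continuous selection on any nonempty open set. The same happens for an affine variational inequality over the cone $\ell^2_+\times\ell^2$.

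*Keywords:* Variational systems, complementarity, Lipschitz-like property, exact Lipschitzian bound, continuous selections

*Mathematics Subject Classification:* 49J53, 54C65, 90C31, 90C33

## 1. Introduction

The subject of this paper is the parametric *complementarity system*

$$w\ge 0,\qquad Ay+x\ge 0,\qquad \langle w,Ay+x\rangle=0,\qquad y=(w,z).\tag{1}$$

The parameter $x$ and the unknown $w$ belong to $X=\ell^2(J)$, where $J$ is finite or countable and the order is coordinatewise. The *free unknown* $z$ belongs to a Hilbert space $Z$, and $A$ is a bounded linear operator from $Y:=X\times Z$ to $X$. We denote the solution set of (1) by $S(x)$. Thus

$$S(x)=\big\{y\in Y\ \big|\ 0\in f(x,y)+(\partial\varphi\circ g)(y)\big\},\tag{2}$$

where $f(x,y)=Ay+x$, $g(w,z)=w$, and $\varphi$ is the indicator function of the nonnegative cone $X_+$.

Mappings of the form (2) are the variational systems with *composite fields* studied by Mordukhovich [10]. His Theorem 4.6 uses an adjoint system to characterize their Lipschitz-like property, in the sense of Aubin [2], and to compute the exact bound $\operatorname{lip}S$. This property lets one follow a solution from one parameter value to another. It does not say that the choices made for different parameters can be reconciled. We ask how far the conclusion can be strengthened in this direction: *does the adjoint criterion yield a continuous selection $y(x)\in S(x)$ whose growth is controlled by $\operatorname{lip}S$?*

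The answer is affirmative, with no loss depending on the dimension, in two classical situations.

- If $J$ is finite and there are no free unknowns, a Lipschitz-like solution map is locally single-valued. This is the theorem of Dontchev and Rockafellar [4], recently extended by Ma and Sun [8] from polyhedra to $C^2$-cone reducible sets.
- If the solution sets are locally closed and convex, Dontchev [3] derives from Michael's theorem [9] a continuous local selection that is calm with any constant above the exact bound. This holds in all Banach spaces.

Continuous selections have also been obtained for monotone variational inequalities by Han and Pang [5], and for underdetermined Lipschitzian equations under Clarke's rank condition by Arutyunov, Izmailov and Zhukovskiy [1]. Shikhman [12] studies the topology of complementarity constraints under conditions of Mangasarian–Fromovitz type.

For general set-valued mappings the answer is negative, as the inverse of the planar map $\zeta\mapsto\zeta^2/|\zeta|$ shows. Branching of this kind occurs for stationary points of piecewise quadratic functions [7] and for variational inequalities over sets that are not cone reducible [8]; see also [11]. Those examples use nonlinearities that are excluded from (1), where the data are linear and the cone is the orthant.

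We prove that the answer is negative even for (1).

**(A)** For every $N\ge1$ there is a system (1) in Euclidean spaces with $m=7(4^N-1)/3$ complementarity conditions and $2m/7$ free unknowns such that $\|A\|$ and $\operatorname{lip}S(0,0)$ are bounded by absolute constants, while every continuous local selection with $y(0)=0$ has calmness constant at least $\frac12m^{1/5}$ (Theorem 4.2).

**(B)** There is a system (1) with $X=\ell^2$ that satisfies the adjoint criterion and has a globally Lipschitz continuous solution map, but has no continuous selection on any nonempty open set (Theorem 4.3). It can be written as an affine variational inequality over $\ell^2_+\times\ell^2$ (Corollary 4.4).

**(C)** There is a system (1) with three complementarity conditions and one free unknown that satisfies the adjoint criterion, but has solutions arbitrarily close to the origin that lie on no continuous selection defined on a ball around the origin (Theorem 4.5).

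The proofs rest on a cell with two complementarity conditions and four states. A continuous selection has to commit to one state of the cell, whereas the Lipschitz-like property allows the state to change with the perturbation. We place cells at the nodes of a tree, so that every commitment opens a path along which a perturbation is amplified geometrically. The adjoint multipliers, in contrast, are forced to split at each node. We bound them by the familiar observation that a flow on a tree that keeps splitting has geometrically decreasing energy.

Section 2 recalls the definitions and the adjoint criterion. Section 3 constructs the systems and estimates their exact bounds. Section 4 contains the results on selections.

Throughout, products of spaces carry the Hilbert norm and $\mathbb B$ is the closed unit ball. For real numbers, $0\le a\perp b\ge0$ means that $a,b\ge0$ and $ab=0$.

## 2. Lipschitzian Properties and the Adjoint Criterion

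A mapping $S\colon X\rightrightarrows Y$ is *Lipschitz-like* around $(\bar x,\bar y)\in\operatorname{gph}S$ with modulus $L$ if

$$S(x)\cap V\subset S(x')+L\|x-x'\|\mathbb B\quad\text{for all }x,x'\in U\tag{3}$$

for some neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$. The infimum of these moduli is $\operatorname{lip}S(\bar x,\bar y)$. We call $S$ *Lipschitz continuous* with constant $L$ if (3) holds with $U=X$ and $V=Y$.

The graph of the solution map of (1) is a closed cone. By scaling, this map is Lipschitz continuous with constant $L$ as soon as it is Lipschitz-like around $(0,0)$ with modulus $L$. All its values are then nonempty, because $0\in S(0)$.

A *selection* of $S$ on $U$ is a function $y(\cdot)$ with $y(x)\in S(x)$ for $x\in U$. If $U$ is a neighborhood of the origin and $y(0)=0$, the *calmness constant* of the selection is $\limsup_{x\to0}\|y(x)\|/\|x\|$. It is a lower bound for every Lipschitz constant of $y(\cdot)$.

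To state the adjoint criterion, put

$$\mathcal A:=\big\{(a,b)\in\mathbb R^2\ \big|\ ab=0\ \text{ or }\ \min\{a,b\}>0\big\}.$$

Call $(\xi,\eta)\in X\times X$ an *admissible pair* if $(\xi_j,\eta_j)\in\mathcal A$ for all $j\in J$. Its *residual* is

$$e:=A^*\xi+(\eta,0)\in Y.\tag{4}$$

For finite $J$, the second-order subdifferential of $\varphi$ is computed coordinatewise; see [4] and [10, Remark 4.3]. The result is that $v\in\partial^2\varphi(0,0)(u)$ exactly when $(-u,-v)$ is admissible. Since $\nabla_xf$ and $\nabla g$ in (2) are surjective, [10, Theorem 4.6(i)] takes the following form.

**Theorem 2.1 (adjoint criterion and exact bound, [10]).** *Let $X$ and $Z$ be finite-dimensional. The solution map of* (1) *is Lipschitz-like around $(0,0)$ if and only if every admissible pair with zero residual has $\xi=0$. In this case*

$$\operatorname{lip}S(0,0)=\sup\big\{\|\xi\|\ \big|\ (\xi,\eta)\text{ is admissible and }\|e\|\le1\big\}.\tag{5}$$

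For countable $J$, the inclusion $v\in\partial^2\varphi(0,0)(u)$ still implies that $(-u,-v)$ is admissible. Indeed, each coordinate of a Fréchet normal to $\operatorname{gph}\partial\varphi$ is a Fréchet normal to the corresponding planar graph, weak limits are coordinatewise limits, and $\mathcal A$ is closed. The infinite-dimensional arguments of [10] involve normal compactness, which we do not assume. We use Theorem 2.1 only in finite dimensions and treat $\ell^2$ by truncation.

## 3. Dimension-Free Estimates of Exact Lipschitzian Bounds

The basic cell has real unknowns $w_1,w_2,t$ and parameters $x_1,x_2$, subject to

$$0\le w_i\ \perp\ t-w_i+x_i\ge0,\qquad i=1,2.\tag{6}$$

Let $\Sigma:=\{-1,1\}^2$, and define the linear forms

$$h_s(w_1,w_2,t):=t+\tfrac32\sum_{i=1}^2s_i(t-2w_i),\qquad s=(s_1,s_2)\in\Sigma.\tag{7}$$

When $x_1=x_2=0$, the solutions of (6) form four rays

$$t\ge0,\qquad w_i=\tfrac12(1+s_i)t,$$

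indexed by the *states* $s\in\Sigma$. The form $h_s$ equals $-2t$ on the ray with state $s$. It equals $t$ on the two adjacent rays and $4t$ on the opposite ray.

We will attach one inequality to each form $h_s$. The next lemma shows that, up to the residual, none of the four inequalities can carry more than two thirds of their total multiplier.

**Lemma 3.1 (splitting of multipliers).** *Let $(\xi_i,\eta_i)\in\mathcal A$ for $i=1,2$, and let $\xi_s\ge0$ for $s\in\Sigma$. Put $M:=\sum_s\xi_s$ and $\mu_i:=\sum_ss_i\xi_s$, and define*

$$e_i:=\eta_i-\xi_i-3\mu_i\quad(i=1,2),\qquad e_3:=\xi_1+\xi_2+M+\tfrac32(\mu_1+\mu_2).\tag{8}$$

*With $d:=|e_1|+|e_2|+|e_3|$, the following hold:*

*(a)* $\xi_s\le\frac23M+\frac13d$ *for every $s\in\Sigma$.*

*(b)* $\big(\sum_s\xi_s^2\big)^{1/2}\le\frac{\sqrt5}{3}M+\frac{\sqrt2}{3}d$.

*(c)* $|\xi_i|\le3M+2d$ *for $i=1,2$.*

**Proof.** Put

$$a_i:=\xi_i+\eta_i,\qquad b_i:=\eta_i-\xi_i=3\mu_i+e_i,\qquad \varepsilon:=2e_3+e_1+e_2.$$

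Then (8) gives

$$a_1+a_2=-2M+\varepsilon,\qquad|\varepsilon|+|e_1|+|e_2|\le2d.\tag{9}$$

Since $(\xi_i,\eta_i)\in\mathcal A$, either $a_i=-|b_i|$ or $a_i\ge|b_i|$. In particular, $a_i\ge-|b_i|$. Note also that $|\mu_i|\le M$.

We claim that

$$3|\mu_j|\le M+2d\quad\text{for some }j\in\{1,2\}.\tag{10}$$

Suppose first that $a_i=-|b_i|$ for both indices. By (9) we have $|b_1|+|b_2|=2M-\varepsilon$. Hence $3|\mu_1|+3|\mu_2|\le2M+2d$, and (10) follows. Otherwise $a_j\ge|b_j|$ for some $j$. If $i$ is the other index, then

$$|b_j|\le a_j=-a_i-2M+\varepsilon\le|b_i|-2M+|\varepsilon|.$$

Therefore $3|\mu_j|\le3|\mu_i|-2M+2d\le M+2d$, which proves (10).

For every $s\in\Sigma$ we have $s_j\mu_j\ge\xi_s-(M-\xi_s)$. Thus $2\xi_s\le M+|\mu_j|$, and (a) follows from (10).

To prove (b), let $p:=\max_s\xi_s$. If $p\le M/2$, then $\sum_s\xi_s^2\le pM\le\frac59M^2$. If $p>M/2$, use the bound

$$\Big(\sum_s\xi_s^2\Big)^{1/2}\le\psi(p):=\big(p^2+(M-p)^2\big)^{1/2}.$$

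The function $\psi$ increases on $[M/2,\infty)$, has Lipschitz constant $\sqrt2$, and satisfies $\psi(2M/3)=\sqrt5M/3$. Hence (a) implies (b).

Finally, let $\{i,j\}=\{1,2\}$. We have $|b_i|\le3M+d$, and (9) gives

$$-|b_i|\le a_i\le|b_j|-2M+|\varepsilon|\le M+2d.$$

Since $\xi_i=(a_i-b_i)/2$, this proves (c). □

We now assemble the cells. For $N\in\{1,2,\dots\}\cup\{\infty\}$, let $T_N$ be the tree of finite words over $\Sigma$ of length less than $N$. Its root is the empty word, and the children of $\alpha$ are the words $\alpha s$ with $s\in\Sigma$. Put

$$J_N:=T_N\times\big(\{0,1,2\}\cup\Sigma\big),\qquad X_N:=\ell^2(J_N),\qquad Z_N:=\ell^2(T_N)\times\ell^2(T_N).$$

Write $y=(w,t,r)\in X_N\times Z_N$, with the convention that $r_\alpha:=0$ for words of length $N$. Define the operator $A_N$ by

$$\begin{aligned}
(A_Ny)_{\alpha,i}&:=t_\alpha-w_{\alpha,i},&&i=1,2,\\
(A_Ny)_{\alpha,s}&:=r_\alpha+h_s(w_{\alpha,1},w_{\alpha,2},t_\alpha)-\tfrac43r_{\alpha s}-w_{\alpha,s},&&s\in\Sigma,\\
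(A_Ny)_{\alpha,0}&:=r_\alpha-w_{\alpha,0}.
\end{aligned}\tag{11}$$

In each row and each column, the absolute values of the entries add up to at most $14$. The Schur test [6] gives $\|A_N\|\le14$.

Let $S_N$ be the solution map of (1) with $A=A_N$. Every $y\in S_N(x)$ satisfies the cell relations (6) at each node. Since $w\ge0$, it also satisfies

$$r_\alpha+h_s(w_{\alpha,1},w_{\alpha,2},t_\alpha)+x_{\alpha,s}\ge\tfrac43r_{\alpha s},\qquad r_\alpha+x_{\alpha,0}\ge0.\tag{12}$$

**Theorem 3.2 (uniform adjoint estimate).** *There is an absolute constant $L_0$ such that, for every $N\le\infty$, all admissible pairs and their residuals for $A_N$ satisfy*

$$\|\xi\|\le L_0\|e\|.\tag{13}$$

**Proof.** Assume first that

$$\xi_{\alpha,0}\ge0\quad\text{and}\quad\xi_{\alpha,s}\ge0\qquad\text{for all }\alpha\in T_N,\ s\in\Sigma.\tag{14}$$

At a node $\alpha$, the components of $e$ that correspond to $w_{\alpha,1}$, $w_{\alpha,2}$ and $t_\alpha$ are exactly the numbers (8). Let $M_\alpha$ and $d_\alpha$ be the quantities of Lemma 3.1 at this node. Then $\|(d_\alpha)_\alpha\|\le\sqrt3\|e\|$.

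The component of $e$ that corresponds to $r_\alpha$ equals

$$M_\alpha+\xi_{\alpha,0}-\tfrac43\xi_{\beta,s}\qquad\text{if }\alpha=\beta s,$$

and the last term is absent at the root. Put

$$P:=\Big(\sum_{\alpha\in T_N}\sum_{s\in\Sigma}\xi_{\alpha,s}^2\Big)^{1/2},\qquad Q:=\Big(\sum_{\alpha\in T_N}(M_\alpha+\xi_{\alpha,0})^2\Big)^{1/2}.$$

Both numbers are finite because $\xi\in X_N$. Each pair $(\beta,s)$ leads to at most one node, so

$$Q\le\tfrac43P+\|e\|.\tag{15}$$

By (14) we have $0\le M_\alpha\le M_\alpha+\xi_{\alpha,0}$. Lemma 3.1(b) and the triangle inequality therefore give

$$P\le\tfrac{\sqrt5}{3}Q+\tfrac{\sqrt6}{3}\|e\|\le\tfrac{4\sqrt5}{9}P+\tfrac{\sqrt5+\sqrt6}{3}\|e\|.$$

The coefficient $4\sqrt5/9=\sqrt{80/81}$ is less than one. Solving for $P$ and then using (15), we obtain

$$P\le253\|e\|,\qquad Q\le339\|e\|.$$

Furthermore, $\|(\xi_{\alpha,0})_\alpha\|\le Q$, and Lemma 3.1(c) yields

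$$\|(\xi_{\alpha,i})_\alpha\|\le3Q+2\sqrt3\|e\|\le1021\|e\|,\qquad i=1,2.$$

Adding these bounds gives $\|\xi\|\le2634\|e\|$ under (14).

Now consider an arbitrary admissible pair, and let $j$ be an index of the form $(\alpha,0)$ or $(\alpha,s)$. The unknown $w_j$ occurs only in row $j$ of (11), so the corresponding component of $e$ is $\eta_j-\xi_j$. If $\xi_j<0$, admissibility forces $\eta_j=0$, and this component equals $|\xi_j|$.

Replace all such negative entries $\xi_j$ by zero. This produces an admissible pair $(\widetilde\xi,\eta)$ that satisfies (14), with $\|\widetilde\xi-\xi\|\le\|e\|$. Its residual has norm at most $(1+\|A_N\|)\|e\|\le15\|e\|$. Hence

$$\|\xi\|\le(15\cdot2634+1)\|e\|,$$

and (13) holds with $L_0=4\cdot10^4$. □

We have made no attempt to optimize $L_0$.

**Corollary 3.3 (uniform Lipschitzian stability).** *For finite $N$ one has $\operatorname{lip}S_N(0,0)\le L_0$, and $S_N$ is Lipschitz continuous with constant $2L_0$. The mapping $S_\infty$ is Lipschitz continuous with constant $4L_0$.*

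**Proof.** For finite $N$, combine Theorems 2.1 and 3.2 with the scaling argument of Section 2.

Let $y\in S_\infty(x)$, and suppose first that $x'-x$ is supported on $J_N$ for some finite $N$. Denote restriction to the nodes of $T_N$ by a vertical bar. By (11),

$$(A_\infty y)|=A_N(y|)+c,$$

where $c$ depends only on the unknowns at nodes outside $T_N$. Thus $y|\in S_N(x|+c)$, and there is $\widetilde y\in S_N(x'|+c)$ within distance $2L_0\|x-x'\|$ of $y|$. The rows at nodes outside $T_N$ do not involve the unknowns in $T_N$. Replacing $y|$ by $\widetilde y$ therefore gives an element of $S_\infty(x')$ within the same distance of $y$.

For arbitrary $x'\ne x$, put $x^0:=x$. For $k\ge1$, let $x^k$ agree with $x'$ on $J_{N_k}$ and with $x$ elsewhere, where $N_k$ increases so fast that $\|x'-x^k\|\le2^{-k}\|x'-x\|$. Then

$$\sum_{k\ge0}\|x^{k+1}-x^k\|\le\sum_{k\ge0}\|x'-x^k\|\le2\|x'-x\|.$$

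Starting from $y^0:=y$, the previous step gives $y^k\in S_\infty(x^k)$ with $\sum_k\|y^{k+1}-y^k\|\le4L_0\|x'-x\|$. This sequence converges. Since the graph of $S_\infty$ is closed, its limit belongs to $S_\infty(x')$. □

## 4. Lower Bounds and Nonexistence of Continuous Selections

We first show that a continuous selection commits to one state in each cell.

**Lemma 4.1 (persistence of states).** *Let $U\subset\ell^2(J)$ be open and convex, and let $x_1,x_2$ denote two distinct coordinates of $x$. Suppose that continuous functions $w_1,w_2,t\colon U\to\mathbb R$ satisfy* (6) *on $U$. Then there is $s\in\Sigma$ such that*

$$t\ge0,\qquad w_i=\tfrac12(1+s_i)t\quad(i=1,2),\qquad h_s(w_1,w_2,t)=-2t\le0\tag{16}$$

*at every point $x\in U$ with $x_1=x_2=0$.*

**Proof.** We may assume that such points exist. The set $U_1:=\{x\in U\mid x_1>x_2\}$ is convex, and its closure contains all of them. On $U_1$, relations (6) give

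$$t+x_1>t+x_2\ge w_2\ge0,\qquad w_1\in\{0,\,t+x_1\}.$$

Hence $w_1/(t+x_1)$ is a continuous function on $U_1$ with values in $\{0,1\}$. It is constant, and we write its value as $\frac12(1+s_1)$. By continuity, $w_1=\frac12(1+s_1)t$ at every point of $U$ with $x_1=x_2=0$.

The same argument on $\{x\in U\mid x_2>x_1\}$ defines $s_2$. The remaining relations in (16) follow from (6) and (7). □

**Theorem 4.2 (polynomial lower bound for continuous selections).** *Let $N$ be finite, so that the system with operator* (11) *has $m=7(4^N-1)/3$ complementarity conditions and $2m/7$ free unknowns. Then $\|A_N\|\le14$ and $\operatorname{lip}S_N(0,0)\le L_0$, while the following hold:*

*(i) For every continuous selection $y(\cdot)$ of $S_N$ on an open convex neighborhood $U$ of the origin, there is a unit vector $v\in X_N$ such that*

$$\|y(\rho v)\|\ge\big(\tfrac43\big)^{N-1}\rho\ge\tfrac12m^{1/5}\rho\qquad\text{whenever }\rho\ge0\text{ and }\rho v\in U.\tag{17}$$

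*In particular, if $y(0)=0$, the calmness constant of $y(\cdot)$ is at least $\frac12m^{1/5}$.*

*(ii) The mapping $S_N$ has a selection on $X_N$ that vanishes at the origin and has Lipschitz constant at most $32(4/3)^{N-1}$.*

**Proof.** The bounds on $A_N$ and $\operatorname{lip}S_N(0,0)$ were established in Section 3.

To prove (i), apply Lemma 4.1 at each node $\alpha$, and denote the resulting state by $s(\alpha)$. Starting at the root $\alpha_0$, define a path by

$$\alpha_{k+1}:=\alpha_ks(\alpha_k),\qquad0\le k<N-1.$$

Let $v$ have the entry $-1$ at the index $(\alpha_{N-1},0)$ and zeros elsewhere. At $x=\rho v$ all cell parameters vanish, so (16) holds at every node. Inequalities (12) then give

$$r_{\alpha_k}\ge\tfrac43r_{\alpha_{k+1}}\quad(0\le k<N-1),\qquad r_{\alpha_{N-1}}\ge\rho.$$

Thus $\|y(\rho v)\|\ge r_{\alpha_0}\ge(4/3)^{N-1}\rho$. The second inequality in (17) follows from $(4/3)^5>4$ and $4^{N-1}>3m/28>m/32$.

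To prove (ii), put $w:=0$ and $t_\alpha:=\max\{-x_{\alpha,1},-x_{\alpha,2}\}$. Define $r$ recursively, from the last level to the root, by

$$r_\alpha:=\max\Big\{-x_{\alpha,0},\ \max_{s\in\Sigma}\big[\tfrac43r_{\alpha s}-h_s(0,0,t_\alpha)-x_{\alpha,s}\big]\Big\}.$$

Then $A_Ny+x\ge0$ and $w=0$. This defines a selection that vanishes at the origin.

Given two parameters $x,x'$, let $D_\alpha$ be the norm of the part of $x-x'$ at the node $\alpha$. Then

$$|t_\alpha-t'_\alpha|\le D_\alpha,\qquad|r_\alpha-r'_\alpha|\le5D_\alpha+\tfrac43\max_s|r_{\alpha s}-r'_{\alpha s}|.$$

Let $R_k$ be the norm of the part of $r-r'$ on words of length $k$. We obtain $R_k\le5\|x-x'\|+\frac43R_{k+1}$ with $R_N=0$, and hence $R_k\le15(4/3)^{N-k}\|x-x'\|$. Summing the squares gives

$$\|r-r'\|\le\tfrac{80}{\sqrt7}\big(\tfrac43\big)^{N-1}\|x-x'\|\le31\big(\tfrac43\big)^{N-1}\|x-x'\|.$$

Together with $\|t-t'\|\le\|x-x'\|$, this proves (ii). □

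Thus no function of $\|A\|$ and the exact bound (5) can estimate the best calmness constant of a continuous selection. For this family, the best calmness constant and the best Lipschitz constant of selections through the origin both have order $(4/3)^N$. On the infinite tree, continuous selections disappear altogether.

**Theorem 4.3 (Lipschitzian stability without continuous selections).** *Consider* (1) *with $X=X_\infty$, $Z=Z_\infty$ and $A=A_\infty$. The following hold:*

*(i) The adjoint inclusion $0\in A^*u+\nabla g(0)^*\partial^2\varphi(0,0)(u)$ has only the solution $u=0$.*

*(ii) The solution map $S_\infty$ has nonempty closed values and is Lipschitz continuous on $X$.*

*(iii) On no nonempty open subset of $X$ does $S_\infty$ have a continuous selection. This remains true if $Y$ carries the weak topology.*

**Proof.** A solution of the adjoint inclusion gives an admissible pair with $\xi=-u$ and zero residual, as explained in Section 2. Hence (i) follows from Theorem 3.2. Assertion (ii) follows from Corollary 3.3, since the graph is closed and $0\in S_\infty(0)$.

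To prove (iii), suppose that $y(\cdot)$ is a selection on a nonempty open set and that all its coordinates are continuous. Shrinking the set, we may assume that it is a ball $U$ whose center $\bar x$ has finite support. Choose a node $\alpha_0$ such that $\bar x$ vanishes at $\alpha_0$ and at all its descendants.

Lemma 4.1 provides a state $s(\alpha)$ at each of these nodes. Define an infinite path by $\alpha_{k+1}:=\alpha_ks(\alpha_k)$. Let $x^k$ be obtained from $\bar x$ by placing the value $-(3/4)^{k/2}$ at the index $(\alpha_k,0)$. Then $x^k\to\bar x$, so $x^k\in U$ for large $k$.

At $x^k$, all other parameters along the path vanish. Therefore (12) and (16) imply

$$r_{\alpha_0}(x^k)\ge\big(\tfrac43\big)^kr_{\alpha_k}(x^k)\ge\big(\tfrac43\big)^{k/2}\to\infty.$$

This contradicts the continuity of $r_{\alpha_0}$ at $\bar x$. □

In infinite dimensions the free unknowns can be absorbed into a classical variational inequality.

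**Corollary 4.4 (affine variational inequalities in Hilbert space).** *Let $H=\ell^2\times\ell^2$ and $\Omega=\ell^2_+\times\ell^2$. There is a bounded linear operator $B\colon H\to H$ such that the solution map*

$$p\mapsto\big\{y\in\Omega\ \big|\ \langle By+p,y'-y\rangle\ge0\ \text{ for all }y'\in\Omega\big\}$$

*has nonempty values and is Lipschitz continuous on $H$, but has no continuous selection on any nonempty open set.*

**Proof.** Identify $H$ with $X_\infty\times(Z_\infty\times\ell^2)$, and $\Omega$ with the set of triples $(w,z,z')$ satisfying $w\ge0$. Choose a linear isometry $E$ of $\ell^2$ onto $Z_\infty\times\ell^2$, and put

$$B(w,z,z'):=\big(A_\infty(w,z),\,Ez'\big).$$

For $p=(x,x')$, the solution set is $S_\infty(x)\times\{-E^{-1}x'\}$. It is nonempty and Lipschitz continuous in $p$ by Theorem 4.3(ii). A continuous selection on an open set would give one for $S_\infty$ after fixing $x'$, contrary to Theorem 4.3(iii). □

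The uniqueness theorem of [4] fails in Hilbert space for an elementary reason: a surjective operator may have a kernel. Such an operator still has a bounded linear right inverse. Corollary 4.4 shows that, once sign constraints are present, even the existence of a continuous local solution can be lost.

Our last result concerns a fixed dimension. The Lipschitz-like property is robust, in that one pair of neighborhoods in (3) serves all nearby solutions. Continuous selections need not share this robustness.

**Theorem 4.5 (solutions lying on no selection over a neighborhood of the origin).** *Consider* (1) *with $x\in\mathbb R^3$, $y=(w_1,w_2,w_3,t)\in\mathbb R^4$ and*

$$Ay:=\big(t-w_1,\ \ t-w_2,\ \ 4t-3w_1-3w_2-w_3\big).$$

*Then $S$ is Lipschitz continuous. For every $\rho>0$, the point $y^\rho:=(\rho,\rho,0,\rho)$ belongs to $S(x^\rho)$, where $x^\rho:=(0,0,2\rho)$. However, no continuous selection on an open convex set containing $0$ and $x^\rho$ takes the value $y^\rho$ at $x^\rho$.*

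**Proof.** The first two rows form the cell (6), and the third row is $h_{(1,1)}-w_3$. An admissible pair with zero residual has $\eta_3=\xi_3$, and hence $\xi_3\ge0$. Apply Lemma 3.1 with $\xi_{(1,1)}:=\xi_3$ and the other three $\xi_s$ equal to zero. Here $M=\xi_3$ and $d=0$. Part (a) gives $\xi_3\le\frac23\xi_3$, so $\xi_3=0$. Part (c) then gives $\xi_1=\xi_2=0$. By Theorem 2.1 and scaling, $S$ is Lipschitz continuous.

Substitution shows that $y^\rho\in S(x^\rho)$. If a continuous selection as in the statement took the value $y^\rho$ at $x^\rho$, its state in Lemma 4.1 would be $(1,1)$. At $x=(0,0,-\varepsilon)$ with small $\varepsilon>0$, the third component of $Ay+x$ would then equal $-2t-w_3-\varepsilon<0$. This contradicts (1). □

We close with the scope of the examples. In finite dimensions the free unknowns are indispensable by [4], and in any dimension the solution sets must be nonconvex by [3]. Theorem 4.2(ii) determines the growth rate only for the family (11). We do not know the largest rate at which the best selection constant can grow with $m$ among all systems (1) with bounded data and bounded exact Lipschitzian bound.
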